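# No-regret Fault Remediation with a Bounded Number of Unknown, Noisy, Adversarially Chosen Faults

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cost-sensitive fault remediation when the faults are unknown, outcomes are noisy, an adversary picks the fault in each episode, and an episode ends at its first successful repair. We assume a known bound $n$ on the number of distinct faults, that a fault stays fixed until repaired, that outcomes are independent given the fault, that costs are bounded, and that one of the $m$ actions is a repair that always works. We give a learner whose expected cost over $T$ episodes exceeds that of the best $H$-action policy in hindsight by at most $\mathrm{poly}(n,m,H,\log T)\,T^{2/3}$. It takes up to $2H+2$ actions per episode and needs no separation between faults, but it is not computationally efficient. No bound with a polynomial coefficient can have a smaller exponent, even for independently drawn deterministic faults. For deterministic outcomes, we also give a polynomial-time procedure that maintains a short list of fault states covering, in expectation, all but $\mathrm{poly}(n,m,\log T)\,T^{2/3}$ episodes.

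## Introduction

A learner that builds its own state representation must decide when that representation is good enough. Under partial observability this is hard to tell, because a missing distinction may matter under only one of exponentially many courses of action. It is harder still when the environment drifts, since the situation that exposed a flaw may be gone before the learner can examine it.

Littman et al. (2004) studied this problem in their cost-sensitive fault remediation (CSFR) model, in which a decision maker pays for tests and attempted repairs until a hidden fault is fixed. They showed that explaining logged episodes with the fewest fault states is as hard as graph coloring. They planned over the stored episodes instead, and demonstrated the method on a live network. They gave no learning guarantee, and among the issues they left open were noisy outcomes, dependence between episodes, non-stationary faults, and deliberate exploration. These were practical concerns: in their experiments, one repair could change which faults came next.

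This paper treats the four issues together. We keep the assumption that actions do not alter a fault except by fixing it. We also assume bounded costs, outcomes that are independent given the fault, a fallback repair that always works, and a known bound $n$ on the number of distinct faults. The faults and their order are otherwise arbitrary. With $m$ actions and $T$ episodes, we prove three results.

1. A learner taking at most $2H+2$ actions per episode has expected regret $\mathrm{poly}(n,m,H,\log T)\,k^{1/3}T^{2/3}$ against the best sequence of $H$-action policies with at most $k$ constant stretches, for any given $k$. No bound is placed on its computation. If outcomes are deterministic or costs are bounded below, the comparison extends to policies of any length.
2. The exponent $2/3$ is optimal among bounds with polynomial coefficients. This holds already for the stationary, deterministic model of Littman et al.
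3. For deterministic outcomes, a list of $O(mn\log T)$ explicit fault states can be maintained in polynomial time so that it misses only $\mathrm{poly}(n,m,\log T)\,T^{2/3}$ episodes in expectation.

The main tool is a representation that checks itself. Polynomially many measured quantities either certify predictions for every policy at once, or yield a new feature. The analysis credits the new feature as progress even if the faults that prompted it never return.

## The CSFR Model

Decision-theoretic troubleshooting usually starts from a known model (Heckerman, Breese, & Rommelse 1995), and diagnostic policies are usually learned from labeled examples (Bayer-Zubek & Dietterich 2005). A CSFR learner has neither. It also cannot examine a fault at length, since a successful repair ends the examination.

General polynomial guarantees for partially observable learning require observations that reveal the hidden state (Liu et al. 2022). Without such a condition, a fixed hidden context that controls transitions can force exponential sample complexity (Kwon et al. 2021). The closest model with guarantees and no such condition is the episodic latent bandit. For $n$ independently drawn contexts, Kwon et al. (2022) use $\mathrm{poly}(m)+\mathrm{poly}(n,H)^{\min(n,H)}$ interactions. Their episodes are never cut short and their learner is limited to $H$ actions, so neither setting contains the other.

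For adversarial sequences, Streeter & Golovin (2008) and Gergatsouli & Tzamos (2022) efficiently learn orderings of actions to within a constant factor of optimal. Treating each policy as a bandit arm (Auer et al. 2002) removes the factor but gives an exponentially large coefficient. We know of no earlier regret bound polynomial in $n$, $m$ and $H$ against the exactly optimal adaptive policy when unknown faults are chosen adversarially.

### CSFR Definition

Our version of the model has the following parts.

- The set $A$ contains $m$ test and repair actions, each with outcomes 0 and 1. Outcome 1 of a repair ends the episode.
- A *fault* is a vector $s\in[0,1]^A$. Each execution of $a$ independently gives outcome 1 with probability $s_a$. Deterministic faults have $s\in\{0,1\}^A$.
- A known *fallback* repair $a_0$ has $s_{a_0}=1$ for every fault. Asking a person to intervene is an example.
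- Before episode $t$, an adversary who knows the entire past picks a fault $s_t$ and costs $c_t\in[0,1]^A$. The learner sees only the outcomes and costs of the actions it executes.
- On every run, the set $S=\{s_1,\dots,s_T\}$ has at most $n$ members. The learner knows $n$ and $T\ge2$.

Fault-dependent costs are the special case $c_t(a)=c(s_t,a)$.

Let $U$ be the set of action–outcome pairs after which an episode can continue. It contains both outcomes of each test and outcome 0 of each repair other than $a_0$. Write $x_{a,1}(s)=s_a$ and $x_{a,0}(s)=1-s_a$, and let $L=\lceil\log_2T\rceil$.

### Measuring Performance

An *$H$-action policy* is a decision tree that branches on outcomes, takes at most $H$ actions, and finishes with $a_0$ unless an earlier repair succeeds. Let $J_t(\pi)$ be its expected cost under $s_t$ and $c_t$. For $1\le k\le T$, define

$$
\mathrm{Reg}_k=\mathbb E\Big[\text{learner's total cost}-\min_{\pi_1,\dots,\pi_T}\sum_{t=1}^TJ_t(\pi_t)\Big].
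$$

The minimum is over sequences of $H$-action policies with at most $k$ constant stretches, as in Herbster & Warmuth (1998). For $k=1$, the benchmark is the policy that an exact planner would choose if given the true faults, their costs and their frequencies.

### Example

Suppose one repair costs $1/4$ and the fallback costs 1. In one world there is a single fault, and the repair succeeds with probability $1/2$. In another there are two equally common faults, one always fixed by the repair and one never fixed. It is best to keep retrying in the first world and to try only once in the second.

A single attempt looks the same in both worlds. However, if $x(s)$ is the failure probability, then two attempts both fail with probability $x(s)^2$. The learner can therefore measure the average of $(x(s)-1/2)^2$, which is 0 in the first world and $1/4$ in the second. This is the squared error of its model on the hidden faults, measured without identifying any of them.

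## Probe-based Representations

Predictive representations describe a state by the results of selected experiments (Littman, Sutton, & Singh 2002). They can be grown until one-step extensions add nothing (Angluin 1987; James & Singh 2004). With estimated values, the difficulty is to keep errors from multiplying at each step. Liu & Moitra (2025) achieve this for a fixed low-rank distribution when conditional samples are available. Our learner cannot request a history or revisit a fault. It relies on paired observations from one episode, which reveal inner products as they do in mixture models (Vandermeulen & Scott 2019).

### Probes

A *probe* is either a constant payoff $\pm1$, or a root action $a$ together with a shallower probe $v_o$ for each $o$ with $(a,o)\in U$. To run the latter, execute $a$. If the fault is repaired, the payoff is 0. Otherwise, run the appropriate $v_o$. Writing $v(s)$ for the expected payoff, we have $v=\sum_o x_{a,o}v_o$.

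Let $V$ be the finite set of probes that take fewer than $H$ actions. A *mixed probe* is a combination $w=\sum_{v\in V}\lambda_vv$ with $\sum_v|\lambda_v|\le1$. It runs $v$ with probability $|\lambda_v|$ and multiplies the payoff by the sign of $\lambda_v$. With the remaining probability it pays 0. We use two facts.

*Products can be measured.* Run $w$, and then run $w'$ if the fault survives. The product of the payoffs, taken to be 0 after a repair, has mean $w(s)w'(s)$. The reason is that a nonzero first payoff implies that the fault is still present.

*Path sums are mixed probes.* Take a decision tree whose nodes $h$ are histories with no successful repair and have depth less than $H$. Let $\ell_h(s)$ be the probability of reaching $h$, so that $\sum_h\ell_h\le H$. For any numbers $y_h\in[-1,1]$,

$$
\frac1H\sum_h y_h\ell_h\quad\text{is the value of a mixed probe.}\tag{1}
$$

To see this, cut the tree at a uniformly random depth in $\{0,\dots,H-1\}$. Label each node at that depth with a random sign of mean $y_h$, and each shallower leaf with a fair sign.

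In particular, the expected number of times that $\pi$ executes $a$ is $Hw_{\pi,a}(s)$ for a mixed probe $w_{\pi,a}$. Hence

$$
J_t(\pi)=H\sum_ac_t(a)\,w_{\pi,a}(s_t).\tag{2}
$$

### Checking the Representation

Set

$$
p=1+|U|,\quad P=12nL,\quad d=1+pP,\quad D=pd,\quad K=4D^3,\quad\Lambda=4DH^2K^2.
$$

The learner stores a *dictionary* $f=(f_1,\dots,f_d)$ of mixed probes. Here $f_1=1$, and unused slots hold the zero probe. The *feature vector* $\phi(s)\in[-1,1]^D$ consists of a leading block $f(s)$ and one block $x_{a,o}(s)f(s)$ for each $(a,o)\in U$. Each feature can be run like a probe using at most $H$ actions, so products of two features can be measured.

A *coding* assigns a vector $\alpha_v\in\mathbb R^d$ to every $v\in V$, proposing the approximation $\hat v=\alpha_v\cdot f$. Its *residuals* $r_v\in\mathbb R^D$ are defined as follows, with unlisted blocks equal to zero.

- If $v=\pm1$, the leading block is $\pm e_1-\alpha_v$, where $e_1$ is the first unit vector. Then $r_v\cdot\phi=v-\hat v$.
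- If $v$ has root $a$, the leading block is $-\alpha_v$ and block $(a,o)$ is $\alpha_{v_o}$. Then $r_v\cdot\phi=\sum_ox_{a,o}\hat v_o-\hat v$.

For a symmetric matrix $G\succeq I$, write $\|r\|_G=\|G^{1/2}r\|$. A coding is *good for $G$* if $\|r_v\|_G\le K$ for every $v\in V$. The learner's $G$ will estimate the second moments of $\phi$, so this condition bounds measured squared errors, as in the example.

A good coding predicts every probe. We estimate its error and add that estimate back, as in doubly robust evaluation (Jiang & Li 2016), which leaves only a second-order error.

**Lemma 1:** *From a coding that is good for $G\succeq I$, one can construct for each mixed probe $w$ a matrix $B_w$ with entries in $[-\Lambda,\Lambda]$ such that, for every fault $s$,*

$$
\big|w(s)-\phi(s)^\top B_w\phi(s)\big|\le\Lambda\,\phi(s)^\top G^{-1}\phi(s).
$$

**Proof:** Let $b=G^{-1/2}\phi$. For $v\in V$, let $v_h$ be the subprobe at node $h$. A nonconstant probe satisfies

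$$
v-\hat v=r_v\cdot\phi+\sum_ox_{a,o}(v_o-\hat v_o).
$$

Unrolling this identity gives

$$
v-\hat v=K\sum_h\ell_h\,(y_h\cdot b),\qquad y_h=G^{1/2}r_{v_h}/K,\qquad\|y_h\|\le1.\tag{3}
$$

Thus $|v-\hat v|\le HK\|b\|$ at every fault. For a mixed probe $w=\sum\lambda_vv$, put $\hat w=\sum\lambda_v\hat v$. Then also $|w-\hat w|\le HK\|b\|$. Since $G\succeq I$, we have $\|\alpha_v\|\le K+1\le2K$, so $\hat w$ is a linear form in $\phi$ with coefficient norm at most $2K$.

By (1), each $u_i=\frac1H\sum_hy_{h,i}\ell_h$ is a mixed probe, and (3) reads $v-\hat v=HK\sum_iu_ib_i$. Define

$$
\tilde v=\hat v\,f_1+HK\sum_{i=1}^D\hat u_ib_i.
$$

Applying the first-order bound to each $u_i$ yields

$$
|v-\tilde v|\le HK\sum_i|u_i-\hat u_i|\,|b_i|\le\sqrt D\,H^2K^2\|b\|^2\le\Lambda\|b\|^2.
$$

Each $b_i$ is a linear form in $\phi$ with coefficient norm at most 1. Therefore $\tilde v=\phi^\top B_v\phi$ for a matrix with entries at most $2K+2DHK^2\le\Lambda$ in absolute value. Finally, take $B_w=\sum\lambda_vB_v$. $\square$

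### Growing the Representation

A *phase* is a run of episodes that share one dictionary. Let $\tau$ range over the completed episodes of the current phase, and put

$$
M=\sum_\tau\phi(s_\tau)\phi(s_\tau)^\top.
$$

Fix a number $\Delta\ge D$, chosen below. Call $G$ *accurate* if

$$
I+M/\Delta\;\preceq\;G\;\preceq\;3I+M/\Delta.
$$

The *novelty* $\psi(w)\ge0$ of a mixed probe is defined by

$$
\psi(w)^2=\min_{\alpha\in\mathbb R^d}\Big\{\|\alpha\|^2+\frac1\Delta\sum_\tau\big(w(s_\tau)-\alpha\cdot f(s_\tau)\big)^2\Big\}.\tag{4}
$$

The learner cannot evaluate $\psi$, since it cannot rerun past episodes. The next lemma finds a novel probe anyway.

**Lemma 2:** *Suppose no coding is good for $G\succeq I$. Using only $G$, one can randomly draw $p$ mixed probes so that, if $G$ is accurate, then with probability at least $1/2$ one of them has novelty at least 1.*

**Proof:** As the coding varies, $(G^{1/2}r_v)_{v\in V}$ ranges over an affine subspace. By hypothesis, this subspace misses the product of the closed balls of radius $K$. Strict separation gives vectors $y_v\in\mathbb R^D$ with

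$$
\sum_v\|y_v\|=1,\qquad\sum_vy_v\cdot G^{1/2}r_v>K\quad\text{for every coding.}\tag{5}
$$

Draw $\sigma\in\{-1,1\}^D$ uniformly and set $\lambda_v=\sigma\cdot y_v/\sqrt D$. Then $\sum|\lambda_v|\le1$. Return the mixed probes

$$
g_0=\sum_v\lambda_vv,\qquad g_{a,o}=\sum_{v\text{ with root }a}\lambda_vv_o\quad\text{for }(a,o)\in U.
$$

They satisfy $g_0=\kappa+\sum_{(a,o)}x_{a,o}g_{a,o}$, where $\kappa=\lambda_{+1}-\lambda_{-1}\in[-1,1]$.

For the analysis, let $\alpha(w)$ be the minimizer in (4), and let $\varepsilon(w)=w-\alpha(w)\cdot f$. The minimizer is linear in $w$. Consider the coding $\alpha_v=\alpha(v)$, which does not depend on $\sigma$, and put $\bar r=\sum_v\lambda_vr_v$. We bound $\|\bar r\|_G$ from both sides.

Let $z_i=\sum_vy_{v,i}G^{1/2}r_v$. By (5), $\sum_i(z_i)_i>K$, so $\|z_j\|>K/D$ for some $j$. We have $G^{1/2}\bar r=D^{-1/2}\sum_i\sigma_iz_i$. Whatever the other signs are, at least one value of $\sigma_j$ gives $\|\sum_i\sigma_iz_i\|\ge\|z_j\|$. So with probability at least $1/2$,

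$$
\|\bar r\|_G>K/D^{3/2}\ge\sqrt3\,(1+p).\tag{6}
$$

By linearity, $\bar r$ has leading block $\kappa e_1-\alpha(g_0)$ and block $(a,o)$ equal to $\alpha(g_{a,o})$. Consequently,

$$
\bar r\cdot\phi=\varepsilon(g_0)-\sum_{(a,o)}x_{a,o}\,\varepsilon(g_{a,o}).
$$

Append the numbers $\bar r\cdot\phi(s_\tau)/\sqrt\Delta$ to $\bar r$. The resulting vector has length $\|\bar r\|_{I+M/\Delta}$. It is the sum of $(\kappa e_1,0)$ and one vector for each returned probe $g$. That vector holds $\pm\alpha(g)$ in one block, followed by the errors $\varepsilon(g)(s_\tau)/\sqrt\Delta$ multiplied by factors in $[-1,1]$. Its length is therefore at most $\psi(g)$. Accuracy and the triangle inequality give

$$
\|\bar r\|_G\le\sqrt3\,\Big(1+\sum_g\psi(g)\Big).
$$

The sum has $p$ terms, so (6) forces one of them to exceed 1. $\square$

An *extension* places these $p$ probes in unused slots and starts a new phase. It is *productive* if one of them had novelty at least 1.

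**Lemma 3:** *A run with at most one extension per episode has at most $3nL$ productive extensions.*

**Proof:** Choose a novel probe from each productive extension, giving $g_1,\dots,g_j$ with $j\le T$. Regard them as vectors in $[-1,1]^S$, and let $\Sigma_i=T^{-1}I+\sum_{l\le i}g_lg_l^\top$. The ridge-regression identity gives

$$
g_i^\top\Sigma_{i-1}^{-1}g_i=\min_\alpha\Big\{\|\alpha\|^2+T\Big\|g_i-\sum_{l<i}\alpha_lg_l\Big\|^2\Big\}.
$$

The earlier $g_l$ were in the dictionary when $g_i$ was added, each fault occurs at most $T$ times, and $\Delta\ge1$. So the right side is at least $\psi(g_i)^2\ge1$, and $\det\Sigma_i\ge2\det\Sigma_{i-1}$. Hadamard's inequality now gives

$$
2^j\le\det(T\Sigma_j)\le(1+jT)^n\le T^{3n}.\qquad\square
$$

This determinant does not involve the frequencies of the faults, so drift cannot undo the learner's progress.

## CSFR Learning

The learner combines the representation with exponential weights. It explores at random times, as in label-efficient prediction (Cesa-Bianchi, Lugosi, & Stoltz 2005). Set

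$$
\rho=(k/T)^{1/3},\qquad R=\rho T=k/\rho^2=k^{1/3}T^{2/3},
$$

$$
\Delta=D^3\big(1+\ln(2D^2T^3)\big)R,\qquad Z=mHD^2\Lambda,\qquad\eta=\rho^2/Z.
$$

### Candidate Policies

The number of $H$-action policies can be doubly exponential in $H$. Few of them need to be considered.

**Lemma 4:** *There is a set $\Pi$ of $H$-action policies, fixed in advance, with $\ln|\Pi|\le2nm\ln(1+2nH^2T^2)$ and the following property. On every run and every interval of episodes, some member of $\Pi$ has total cost $\sum_tJ_t$ within 2 of the best $H$-action policy.*

**Proof:** By (2), the total on an interval is $H\sum_{s\in S}\sum_aC_{s,a}w_{\pi,a}(s)$ for numbers $C_{s,a}\in[0,T]$. Pad $S$ to $n$ faults using zero weights. Round every $s_a$ and $C_{s,a}$ down to a multiple of $\theta=1/(2nH^2T)$.

Rounding a fault moves its trajectory distribution by at most $H\theta$ in total variation. The total for any policy therefore changes by at most $n(H\theta\cdot HT+H\theta)\le1$. Let $\Pi$ contain one optimal policy for each rounded instance. There are at most $(1+T/\theta)^{2nm}$ such instances. $\square$

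Let $\Gamma$ be the set of length-$T$ sequences from $\Pi$ with at most $k$ constant stretches. Then $\ln|\Gamma|\le k\ln(T|\Pi|)$, and the best member of $\Gamma$ is within $2k\le2R$ of the benchmark.

### The Learner

The dictionary starts with only $f_1=1$. Episode $t$ proceeds as follows.

1. **Check.** Let $\hat M$ be the symmetric part of the sum of the matrices $X_\tau$ recorded in the current phase, and set $G=2I+\hat M/\Delta$. If $G\not\succeq I$, quit. If no coding is good for $G$, make an extension, and quit if it is the $P$th. After an extension $G=2I$, for which the all-zero coding is good. Fix a good coding and the matrices $B_w$ of Lemma 1.

2. **Explore**, with probability $\rho$. Draw $i,j\in\{1,\dots,D\}$ and $a\in A$ independently and uniformly. Measure the product of features $i$ and $j$, obtaining $Y\in\{-1,0,1\}$. If the fault survives, execute $a$, and then the fallback if needed. Let $X_t$ have $D^2Y/\rho$ in position $(i,j)$ and zeros elsewhere. For $\pi\in\Pi$, set
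$$
\hat J_t(\pi)=mH\,c_t(a)\,\langle B_{w_{\pi,a}},X_t\rangle,
$$
where $\langle\cdot,\cdot\rangle$ is the entrywise inner product. The cost $c_t(a)$ has been observed whenever $Y\ne0$.

3. **Exploit**, otherwise. Draw a sequence from $\Gamma$ with probability proportional to $\exp(-\eta\sum_{\tau<t}\hat J_\tau(\pi_\tau))$, and run its $t$th policy. Set $X_t=0$ and $\hat J_t=0$.

A learner that has quit uses only Step 3 from then on.

**Theorem 1:** *In the CSFR model defined above, with at most $n$ distinct faults chosen adaptively, this learner takes at most $2H+2$ actions per episode and has*

$$
\mathrm{Reg}_k\le\mathrm{poly}(n,m,H,\log T)\;k^{1/3}T^{2/3}.
$$

**Proof:** The bound on actions is immediate. Let $\mathbb E_t$ condition on the past, on Step 1 of episode $t$, and on $s_t$ and $c_t$.

*Concentration.* Suppose $\xi_t$ is determined by the end of episode $t$, satisfies $|\xi_t|\le1/\rho$, and vanishes unless the learner explores. Then $\mathbb E_t\xi_t^2\le1/\rho$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E_te^{\rho^2(\xi_t-\mathbb E_t\xi_t)}\le e^{\rho^3}$. Hence

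$$
\mathbb E\exp\Big(\rho^2\sum_t(\xi_t-\mathbb E_t\xi_t)\Big)\le e^k.\tag{7}
$$

By Markov's inequality, the sum exceeds $(1+y)R$ with probability at most $e^{-y}$, for any $y\ge0$.

Apply this to each entry of $\pm X_t/D^2$ on each of the at most $T^2$ intervals, with $y=\ln(2D^2T^3)$. With probability at least $1-1/T$, every interval sum of $X_t-\mathbb E_tX_t$ has operator norm at most $\Delta$. Until the learner quits, $\mathbb E_tX_t=\phi(s_t)\phi(s_t)^\top$. So on this event every $G$ it forms is accurate.

*The learner rarely quits.* For $j\le P$, let $I_j=1$ if the $j$th extension never occurs, uses an inaccurate $G$, or is productive. Otherwise let $I_j=0$. By Lemma 2, each $I_j$ equals 1 with conditional probability at least $1/2$ given the earlier ones. The Azuma–Hoeffding inequality gives

$$
\Pr\Big(\sum_jI_j\le3nL\Big)\le e^{-2(3nL)^2/P}\le1/T.
$$

If $P$ extensions occur and all use accurate matrices, Lemma 3 forces this event. Thus, with probability at least $1-2/T$, every $G$ is accurate and the learner never quits. Call such a run *clean*.

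*Total bias.* Put $\bar J_t=\mathbb E_t\hat J_t$ and $\beta_t=\max_{\pi\in\Pi}|\bar J_t(\pi)-J_t(\pi)|$. We always have $|\hat J_t|\le Z/\rho$ and $|\bar J_t|\le Z$, so $\beta_t\le2Z$. Write $\phi_t=\phi(s_t)$. Until the learner quits,

$$
\bar J_t(\pi)=H\sum_ac_t(a)\,\phi_t^\top B_{w_{\pi,a}}\phi_t.
$$

On a clean run, Lemma 1, equation (2) and accuracy therefore give

$$
\beta_t\le mH\Lambda\Delta\,q_t,\qquad q_t=\phi_t^\top(\Delta I+M)^{-1}\phi_t\le D/\Delta\le1.
$$

We sum these terms by the elliptical-potential argument (Abbasi-Yadkori, Pál, & Szepesvári 2011). Episode $t$ multiplies $\det(I+M/\Delta)$ by $1+q_t$, and this determinant never exceeds $(1+T)^D$. Since $q_t\le2\ln(1+q_t)$, the $q_t$ of one phase sum to at most $2D\ln(1+T)$. A clean run has at most $P$ phases, so

$$
\mathbb E\sum_t\beta_t\le2mH\Lambda\Delta PD\ln(1+T)+4Z.\tag{8}
$$

*Choosing policies.* Let $\mu_t$ be the distribution over policies that Step 3 would use, and extend the cost functions to distributions by averaging. Because $\eta|\hat J_t|\le1$, the standard exponential-weights inequality gives

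$$
\sum_t\hat J_t(\mu_t)-\min_\Gamma\sum_t\hat J_t(\pi_t)\le\frac{\ln|\Gamma|}{\eta}+\eta\sum_t\sum_\pi\mu_t(\pi)\hat J_t(\pi)^2.
$$

The right side has expectation at most $W=ZR\,(1+\ln(T|\Pi|))$. Applying (7) to $\xi_t=\hat J_t(\pi_t)/Z$ for each member of $\Gamma$, and then Jensen's inequality, gives

$$
\mathbb E\max_\Gamma\sum_t\big(\hat J_t(\pi_t)-\bar J_t(\pi_t)\big)\le\frac Z{\rho^2}\,(k+\ln|\Gamma|)\le W.
$$

Since $\mu_t$ is fixed before episode $t$, it follows that

$$
\mathbb E\Big[\sum_t\bar J_t(\mu_t)-\min_\Gamma\sum_t\bar J_t(\pi_t)\Big]\le2W.
$$

Replacing $\bar J_t$ by $J_t$ adds at most $2\sum_t\beta_t$. Exploration costs at most $(2H+2)R$ in expectation, and restricting the benchmark to $\Gamma$ costs at most $2R$. Thus

$$
\mathrm{Reg}_k\le(2H+4)R+2W+2\,\mathbb E\sum_t\beta_t.
$$

By (8), Lemma 4 and the definition of $\Delta$, each term is at most $R$ times a polynomial in $n$, $m$, $H$ and $\log T$. $\square$

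**Corollary:** *Let the benchmark use policies of any length that repair each occurring fault with probability one. If outcomes are deterministic, regret $\mathrm{poly}(n,m,\log T)\,k^{1/3}T^{2/3}$ is achievable. If outcomes are noisy and all costs are at least a known $c_{\min}>0$, regret $\mathrm{poly}(n,m,1/c_{\min},\log T)\,k^{1/3}T^{2/3}$ is achievable.*

**Proof:** With deterministic outcomes no action needs repeating, so $H=m$ suffices.

In the second case, fix a stretch and draw an episode from it uniformly. An optimal policy for the resulting problem exists, because the space of possibly infinite trees is compact and expected cost is lower semicontinuous. At each history it can reach, its expected remaining cost is at most 1, since otherwise the fallback would be better. So it finishes within $\lceil2/c_{\min}\rceil$ further actions with probability at least $1/2$. Calling the fallback after $L\lceil2/c_{\min}\rceil$ actions then adds at most $1/T$ per episode. Apply Theorem 1 with $H=1+L\lceil2/c_{\min}\rceil$. $\square$

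## The Price of Exploration

A $T^{2/3}$ rate is typical when informative actions are costly, as in sparse linear bandits (Hao, Lattimore, & Wang 2020). The same tradeoff arises in CSFR without noise, drift or test actions.

**Theorem 2:** *For every sufficiently large integer $r$, let $T=2^{r^2}$. There is a family of CSFR problems with $n,m,H\le2^{O(r)}$ such that every learner has $\mathrm{Reg}_1\ge2^{-O(r)}T^{2/3}$ on one of them. The problems have deterministic outcomes, independent and identically distributed faults, and known fixed costs. Hence no bound $\mathrm{poly}(n,m,H,\log T)\,T^\gamma$ is possible for a constant $\gamma<2/3$.*

**Proof:** Use $r$ groups of $2^r$ repairs, each costing $1/4$, and a fallback costing 1. Thus $m=r2^r+1$, and we take $H=m$. A *transversal* contains one repair from each group, so there are $T$ transversals. Set

$$
\delta=2^{-r-3},\qquad\nu=\delta/(4m),\qquad\epsilon=T^{-1/3}.
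$$

For large $r$, we have $\epsilon\le\nu$.

Given a transversal $z$ and $y,y'\in\{0,1\}^r$, define a fault $s_z(y,y')$. In group $j$, the repair belonging to $z$ works exactly when $y'_j=1$, and the others work exactly when $y_j=1$. The *base distribution* is that of $s_z(y,y)$ for uniform $y$, which does not depend on $z$. The distribution $\mathcal D_z$ has three components.

- With probability $\nu$, exactly one repair besides the fallback works, chosen uniformly.
- With probability $\epsilon$, the fault is $s_z(y,y')$, where $y$ is uniform and $y'$ is independently uniform over strings of odd parity.
- Otherwise, the fault comes from the base distribution.

Let $\mathcal D_0$ use the base distribution in place of the second component. Each distribution has at most $n=4^r+m$ faults.

Repeating a failed repair only adds cost. So, given the learner's coins, its plan for an episode is a sequence of distinct repairs followed by the fallback. Call a plan *wasteful* if it is not an ordering of a transversal.

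Under the base distribution, a plan that touches $b$ groups and makes $e$ further attempts within groups already tried costs at least

$$
\frac14\sum_{i<b}2^{-i}+\frac e4\,2^{-r}+2^{-b}=\frac12+2^{-b-1}+e\,2^{-r-2},
$$

with equality when $e=0$. Wasteful plans therefore cost at least $2\delta$ more than transversals. Passing to $\mathcal D_0$ or $\mathcal D_z$ changes any plan's cost by at most $2\nu m=\delta/2$, so a gap of $\delta$ remains.

Under $\mathcal D_0$, all transversals cost the same. Every proper subset of the bits of $y'$ is uniform, so a transversal other than $z$ has the same observation distribution under $\mathcal D_z$ as under $\mathcal D_0$. Because $y'\ne0$, the transversal $z$ calls the fallback less often under $\mathcal D_z$ and saves $\epsilon2^{-r}$. Every plan that is not an ordering of $z$ thus has excess cost at least $\epsilon2^{-r}$ under $\mathcal D_z$.

An observation is the position of the first success, and it takes at most $m$ values. Each value has probability at least $\nu/m$ under both distributions, and the two probabilities differ by at most $\epsilon$. Bounding relative entropy by the $\chi^2$ divergence, one episode contributes at most $m^2\epsilon^2/\nu$ of relative entropy. It contributes none unless the plan is wasteful or is an ordering of $z$.

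Suppose a learner has regret at most $B$ on all these problems. Under $\mathcal D_0$, it uses at most $B/\delta$ wasteful plans in expectation, and it uses some transversal $z$ at most once in expectation. By the chain rule, the relative entropy of its history under $\mathcal D_0$ with respect to $\mathcal D_z$ is at most

$$
(B/\delta+1)\,m^2\epsilon^2/\nu.
$$

If this exceeds $1/8$, then $B\ge2^{-O(r)}T^{2/3}$. Otherwise, Pinsker's inequality bounds the total variation by $1/4$. The learner then uses $z$ at most $1+T/4\le T/2$ times in expectation under $\mathcal D_z$, so

$$
B\ge(T/2)\,\epsilon2^{-r}=2^{-r-1}T^{2/3}.
$$

The final claim follows because $2^{O(r)}=T^{o(1)}$. $\square$

## Listing Deterministic Faults

The learner of Theorem 1 never names a fault. With deterministic outcomes, explicit states can be found efficiently. The coloring obstacle of Littman et al. concerns a log that the learner is handed, whereas our learner chooses some of its own episodes.

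Chakrabarty & Huang (2012) recover the elements of a coverage function one coordinate at a time from exact queries. Their method solves triangular inclusion–exclusion systems, which can amplify estimation error exponentially (Goaoc et al. 2015). We use the same prefix search, but admit a prefix by a quadratic test and bound the number admitted by a determinant.

**Theorem 3:** *Suppose outcomes are deterministic and at most $n$ distinct faults are chosen adaptively. There is a procedure that takes control of each episode with probability at most $T^{-1/3}$, uses $\mathrm{poly}(n,m,\log T)$ arithmetic operations per episode, and keeps a growing list of at most $mnL$ outcome vectors. The expected number of episodes whose fault is absent from the current list is at most $\mathrm{poly}(n,m,\log T)\,T^{2/3}$.*

The list may also contain vectors that never occur.

**Proof:** Number the actions other than $a_0$ from 1 to $m-1$. For a prefix $y\in\{0,1\}^j$, let $U(y)$ be the set of pairs $(a,y_a)$, $a\le j$, that lie in $U$. Distinct prefixes of one length have distinct sets. Let $\chi_y(s)$ indicate that $U(y)\subseteq U(s)$. One episode reveals any product $\chi_y(s)\chi_{y'}(s)$: execute the actions involved and check their outcomes.

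Let $N=mnL$. Keep lists $C_j$ of length-$j$ prefixes, initially empty except that $C_0$ holds the empty prefix. The output is $C_{m-1}$. Let $Y_j$ contain the one-bit extensions of members of $C_{j-1}$, and write $\chi^j(s)=(\chi_y(s))_{y\in Y_j}$. This vector depends only on the first $j$ outcomes of $s$.

A phase lasts while the lists are unchanged. Let $M_j=\sum_\tau\chi^j(s_\tau)\chi^j(s_\tau)^\top$ over its completed episodes. With probability $\rho=T^{-1/3}$, measure a uniformly chosen entry among $Q=4mN^2$ matrix slots, treating unused slots as zero, and weight the result by $Q/\rho$. Summing and symmetrizing gives estimates $\hat M_j$. In this proof, set

$$
\Delta=2NQ\big(1+\ln(2QT^3)\big)T^{2/3},\qquad G_j=2I+\hat M_j/\Delta.
$$

Before each episode, look for $j$ and $y\in Y_j\setminus C_j$ with

$$
\chi^j(y)^\top G_j^{-1}\chi^j(y)\le1/12.\tag{9}
$$

If there is one, add it to $C_j$ and begin a new phase. Quit if some $G_j\not\succeq I$ or a list would exceed $N$ entries.

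By (7) with $k=1$ and the same union bound as before, with probability at least $1-1/T$ we always have $I+M_j/\Delta\preceq G_j\preceq3I+M_j/\Delta$. The other runs contribute at most one missed episode in expectation, so assume these inequalities.

*The lists stay short.* Suppose $y_1,\dots,y_l$ are selected for $C_j$ in this order and have equal $|U(y_i)|$. Then $\chi_{y_{i'}}(y_i)$ is 1 for $i'=i$ and 0 otherwise. Let $F$ have rows $(\chi_{y_i}(s))_{s\in S}$, and let $\Sigma=I+(T/3)FF^\top$.

Take any $\beta$ supported on $y_1,\dots,y_i$ with coefficient 1 on $y_i$. When $y_i$ was selected, Cauchy–Schwarz and (9) gave

$$
1=\big(\beta\cdot\chi^j(y_i)\big)^2\le\tfrac1{12}\,\beta^\top G_j\beta\le\tfrac14\,\beta^\top\Sigma\beta.
$$

The minimum of $\beta^\top\Sigma\beta$ over such $\beta$ is the ratio of consecutive leading principal minors of $\Sigma$. Hence $\det\Sigma\ge4^l$. The matrix $\Sigma-I$ has rank at most $n$ and trace at most $Tln/3$, and $l\le T$. Therefore

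$$
4^l\le(1+Tl/3)^n\le T^{2n},
$$

so $l\le nL$. There are at most $m$ values of $|U(y)|$, so no list overflows.

*Few episodes are missed.* Suppose $y\in Y_j\setminus C_j$ fails (9), and $b$ completed episodes of the phase had prefix $y$. Then $(b/\Delta)\chi^j(y)\chi^j(y)^\top\preceq G_j$, which implies $b<12\Delta$. The shortest unlisted prefix of any missed fault lies in some $Y_j\setminus C_j$. Applying this just before the last episode of a phase shows that the phase misses at most $1+24mN\Delta$ episodes. There are at most $mN+1$ phases. $\square$

## Conclusions

Under our assumptions, repair policies can be learned with polynomial regret from unlabeled, self-terminating episodes, even when outcomes are noisy and the faults arrive in adversarial order. The learner need not identify the faults. It only needs to measure the squared error of its representation, and a failed check supplies the next features.

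Several limitations remain. The coefficient in Theorem 1 is large, of order at most $H^3(nm^2)^{12}$ up to logarithms, and we have not tried to reduce it. The learner is also computationally inefficient. Some inefficiency is to be expected, since planning in a known CSFR model contains min-sum set cover (Feige, Lovász, & Tetali 2004), but we do not know whether calls to a planner would suffice.

Regret is measured on the faults that actually occurred, so the benchmark gets no credit for preventing later faults. Finally, actions that change a fault without repairing it would invalidate our product measurements. Determining which such side effects still allow polynomial regret is a natural next question.
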